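# The best leading constant for competing against nearest neighbor filters when the noise level is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression with known variance, the best of $M$ linear smoothers can be matched with leading constant one and a residual of order $(\log M)/n$. We determine what remains possible, uniformly over all signals, when the variance is unknown. We consider smoothers of trace at most $n/2$ that are contractions for a common norm, and attach an arbitrary leading factor, at least one, to each. If the spectral norms are bounded and the family contains the sample mean with a bounded factor, the smallest achievable residual equals an explicit Gaussian integral, up to $O(\log(nM)/n)$. For the $k$-nearest neighbor filter in a normed space of fixed dimension, the asymptotically optimal factor is $k/(k-1)$. The best leading constant for competing against all $k\ge2$ is therefore exactly $2$. In the worst case over metric spaces, or over designs with unknown unequal variances, it is exactly $4$.

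**Keywords:** aggregation, oracle inequalities, unknown variance, nearest neighbors, lower bounds

## 1 Introduction

An oracle inequality compares a data-driven estimator with the best member of a given family. Its quality is described by two numbers, the leading constant and the residual term. Dalalyan and Salmon [9] showed that for nearest neighbor filters the leading constant can be one, with a residual of order $(\log n)/n$. They contrasted this with the larger constant of Baraud, Giraud and Huet [3], and pointed out a difference in assumptions: [9] needs the noise covariance, or an independent unbiased estimate of it, while [3] uses the data alone.

This leaves open whether the larger constant reflects the method or the problem. We show that constant one is impossible without information on the variance, and we find the constant that replaces it.

More precisely, suppose that a function is observed in Gaussian noise at $n$ distinct points. The competitors are the $k$-nearest neighbor (kNN) filters for $k=2,\dots,n$ and for $L$ metrics. We ask for inequalities valid for every signal and every noise level.

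- If the metrics are norms on a space of fixed dimension, one estimator has risk at most $k/(k-1)$ times that of each kNN filter, plus $O(\sigma^2\log(nL)/n)$.
- On no design can this factor be replaced by a smaller constant for a fixed $k$, if the residual is to vanish and the other factors are to stay bounded. For instance, leading constant one forces a residual of at least $\sigma^2\{(1-2^{-1/2})^2-1/n\}$.
- For arbitrary metrics, or for independent errors with unknown unequal variances, the worst-case optimal factor is $(k/(k-1))^2$.

The first two statements follow from a formula for the optimal residual that applies to general linear smoothers (Theorem 1). The estimator attaining it is given in Figure 1.

For known variance, the sharp inequalities of [13,9,10] were extended to deviation bounds in [7,4], to a constant residual for ordered smoothers in [5], and to convex and linear aggregation in [15]. Selection of $k$ by unbiased risk estimation is studied in [6].

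For unknown variance, the bound of [3] has a leading constant larger than one. Giraud [11] aggregates projections with a constant close to one in front of the bias, but the variance term is more than doubled. Bellec [4, Section 6.2] allows a misspecified variance, also for projections. Arlot and Bach [2] obtain a constant close to one under assumptions on the signal, including that some smoother with few degrees of freedom has small bias. To our knowledge, the optimal leading constant has not been identified before.

Two ingredients of our estimator are borrowed. Dividing residuals by $1-\operatorname{Tr}(\mathsf A)/n$ is the device behind generalized cross-validation. Li [14] interpreted it through trace-zero smoothers and also studied data-dependent rescaling of residuals. The weights are those of $Q$-aggregation [16,8], whose basic inequality we use as in [4]. What is added here is a pointwise constraint that every oracle inequality imposes, and a proof that projecting onto this constraint is optimal.

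> **Input:** data $Y$, matrices $\{\mathsf A_\lambda:\lambda\in\Lambda\}$ with $|\Lambda|=M$, factors $C_\lambda\ge1$.
>
> **Output:** estimator $\hat f_{\rm PQA}$.
>
> **Strategy:**
> 1. Compute $Z_\lambda=(Y-\mathsf A_\lambda Y)/t_\lambda$, where $t_\lambda=1-\operatorname{Tr}(\mathsf A_\lambda)/n$.
> 2. Find a probability vector $\hat\theta$ minimizing $\|\sum_\lambda\theta_\lambda Z_\lambda\|^2+\sum_\lambda\theta_\lambda\|Z_\lambda\|^2$. Set $Z=\sum_\lambda\hat\theta_\lambda Z_\lambda$.
> 3. Let $u$ be the projection of $Z$ onto the Euclidean ball with center $0$ and radius $\min_\lambda\sqrt{C_\lambda}\,\|Y-\mathsf A_\lambda Y\|$.
> 4. Return $\hat f_{\rm PQA}=Y-u/(1+\kappa)$, where $\kappa=c_0\log(nM)/n$ and $c_0$ is an absolute constant.

**Fig. 1.** The projected $Q$-aggregate. It does not use the noise level.

**Outline.** Section 2 fixes the notation and the assumptions. Section 3 states the main results. Section 4 constructs two designs on which the factor must be squared, and Section 5 concludes. The proofs of the theorems are in the Appendix.

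## 2 Notation and background

We observe $Y=f+\xi\in\mathbb R^n$, $n\ge2$. Unless stated otherwise, $\xi\sim\mathcal N(0,\sigma^2\mathsf I)$, and both $f$ and $\sigma>0$ are unknown. An estimator is a measurable function of $Y$. By Jensen's inequality, randomization would not help.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n^2=\|\cdot\|^2/n$, and $|||\cdot|||$ for the spectral norm. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$.

### 2.1 Oracle inequalities

Let $\{\mathsf A_\lambda:\lambda\in\Lambda\}$ be $M$ deterministic matrices. Put $\mathsf R_\lambda=\mathsf I-\mathsf A_\lambda$ and $\ell=\log(nM)$. The smoother $\mathsf A_\lambda Y$ has risk
$$r_\lambda=\mathbb E\|\mathsf A_\lambda Y-f\|_n^2=\|\mathsf R_\lambda f\|_n^2+\frac{\sigma^2}{n}\operatorname{Tr}(\mathsf A_\lambda^\top\mathsf A_\lambda).$$
Given factors $C=(C_\lambda)$ with $1\le C_\lambda<\infty$, we study the inequality
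$$\mathbb E\|\hat f-f\|_n^2\le\min_{\lambda}C_\lambda r_\lambda+\sigma^2\Delta\qquad\text{for all }f\in\mathbb R^n,\ \sigma>0.\tag{1}$$
The *optimal residual* $\Delta^*(C)$ is the infimum of the numbers $\Delta$ for which some estimator satisfies (1). A common value of the $C_\lambda$ is a leading constant in the usual sense.

### 2.2 Nearest neighbor filtering

Let $x_1,\dots,x_n$ be distinct points and $d$ a metric. The kNN matrix $\mathsf A_{k,d}$ has entry $1/k$ in position $(i,j)$ if $x_j$ is one of the $k$ points closest to $x_i$, and $0$ otherwise. The point $x_i$ is its own first neighbor, and ties are broken by any deterministic rule. For $k=n$ the filter is the sample mean. We denote the smallest factor attached to it by $C_{\rm mean}$.

Let $\deg_{k,d}(j)$ be the number of nonzero entries in column $j$. Points of large degree are called *hubs*. We measure their presence in a family of filters by
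$$H=\max_{k,d,j}\ \deg_{k,d}(j)/k^2.$$

If $d$ comes from a norm on $\mathbb R^m$, then $\deg_{k,d}(j)\le5^mk$ by Stone's cone argument [17]. Indeed, the unit sphere is covered by $5^m$ open balls of radius $1/2$, which generate $5^m$ cones with apex $x_j$. If $x,x'\ne x_j$ lie in the same cone and $d(x',x_j)\le d(x,x_j)$, then $d(x,x')<d(x,x_j)$. So each cone contains at most $k-1$ other points having $x_j$ as a neighbor.

In this case $H\le5^m$. Bounding the squared spectral norm by the product of the largest row and column sums also gives $|||\mathsf A_{k,d}|||^2\le5^m$.

### 2.3 General linear smoothing

Our upper bounds use the following condition.

**[A]** $\operatorname{Tr}(\mathsf A_\lambda)\le n/2$ for every $\lambda$, and there is a norm on $\mathbb R^n$ for which every $\mathsf A_\lambda$ has operator norm at most one.

Here are two classes of examples.

1. With the maximum norm, [A] covers kNN filters with $k\ge2$ for arbitrary metrics. It also covers Nadaraya–Watson smoothers with nonnegative kernels and trace at most $n/2$.
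2. With the Euclidean norm, it covers projections, ridge estimators and smoothing splines of trace at most $n/2$.

Under [A] we set
$$q_\lambda=\frac{\operatorname{Tr}(\mathsf R_\lambda^\top\mathsf R_\lambda)}n,\qquad K=\max_\lambda\frac{\operatorname{Tr}[(\mathsf R_\lambda^\top\mathsf R_\lambda)^2]}{nq_\lambda^2},\qquad \phi=\max\{1,\max_\lambda|||\mathsf A_\lambda|||\}.$$
The Cauchy–Schwarz inequality gives $q_\lambda\ge t_\lambda^2\ge1/4$ and $K\ge1$. Also $K\le\max_\lambda|||\mathsf R_\lambda|||^2/q_\lambda\le16\phi^2$.

The number $n(1-q_\lambda)$ is the trace of the symmetrized matrix $\mathsf A_\lambda+\mathsf A_\lambda^\top-\mathsf A_\lambda^\top\mathsf A_\lambda$ of [9]. For a kNN filter, $q_\lambda=t_\lambda=1-1/k$.

## 3 Main results

For $y,h\in\mathbb R^n$ define
$$b(y)=\min_\lambda\sqrt{C_\lambda}\,\|\mathsf R_\lambda y\|_n,\qquad D(h)=\mathbb E\big(\|g\|_n-b(h+g)\big)_+^2,$$
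and let $\nu=\min_\lambda C_\lambda\operatorname{Tr}(\mathsf A_\lambda^\top\mathsf A_\lambda)/n$. If the family contains the sample mean, then $\nu\le C_{\rm mean}/n$.

**Theorem 1.**

(i) *For any family, an estimator satisfying (1) with a finite $\Delta$ obeys*
$$\|\hat f(y)-y\|_n\le b(y)\quad\text{for almost every }y\in\mathbb R^n,\tag{2}$$
*and $\Delta\ge D(0)-\nu$.*

(ii) *Under [A], the estimator of Figure 1 with $c_0=2\cdot10^5$ satisfies, for all $f$ and $\sigma$,*
$$\mathbb E\|\hat f_{\rm PQA}-f\|_n^2\le\min_\lambda C_\lambda r_\lambda+\sigma^2\Big(D(f/\sigma)+\frac{2c_0\ell}n\Big).$$

(iii) *Under [A], $D(h)\le D(0)+336\,\phi^2\ell/n$ for every $h$.*

*Consequently, under [A] and for an absolute constant $c$,*
$$-\nu\ \le\ \Delta^*(C)-\mathbb E\Big(\|g\|_n-\min_\lambda\sqrt{C_\lambda}\,\|g-\mathsf A_\lambda g\|_n\Big)_+^2\ \le\ \frac{c\,\phi^2\log(nM)}n.\tag{3}$$

The constraint (2) has a simple meaning. The data might be almost noiseless, so an estimator may not move them further than the oracle inequality allows in that case. If the data are in fact pure noise, the same constraint prevents the estimator from removing all of it. Formula (3) says that, up to its error terms, this is the entire cost of not knowing $\sigma$.

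*Remark 1.* The constant $c_0$ has not been optimized, and Step 4 of Figure 1 is a theoretical device for obtaining the exact factors. The simpler estimator $Y-u$ satisfies (ii) with $C_\lambda+\kappa$ in place of $C_\lambda$; see (12) below.

We next evaluate the integral. The resulting bound depends on $K$ rather than on the spectral norms.

**Proposition 1.** *Assume [A] and let $\alpha=\min\{1,\min_\lambda\sqrt{C_\lambda q_\lambda}\}$. Then*
$$(1-\alpha)^2-\nu\ \le\ \Delta^*(C)\ \le\ \Big(1-\alpha+4\sqrt{K\log(eM)/n}\Big)^2+\frac{2c_0\ell}n.$$

*Proof.* We have $\|g\|_n\le b(g)+(\|g\|_n-b(g))_+$ and $\mathbb E\,b(g)^2\le\min_\lambda C_\lambda q_\lambda$. Minkowski's inequality gives $\sqrt{D(0)}\ge1-\alpha$, and the lower bound follows from Theorem 1(i).

For the upper bound, fix $h$ and put $N_\lambda=\|\mathsf R_\lambda(h+g)\|_n^2/q_\lambda$. By facts (G1) and (G2) of the Appendix,
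$$\mathbb P\big(N_\lambda\le1-2\sqrt{Kx/n}\big)\le e^{-x}\qquad(x>0).$$
A union bound and integration give $\mathbb E\max_\lambda(1-N_\lambda)_+^2\le4K\log(eM)/n$. Since $b(h+g)\ge\alpha\min_\lambda\sqrt{N_\lambda}$,
$$\big(\|g\|_n-b(h+g)\big)_+\le\big|\|g\|_n-1\big|+(1-\alpha)+\max_\lambda(1-N_\lambda)_+ .$$
Moreover $\mathbb E(\|g\|_n-1)^2\le\mathbb E(\|g\|_n^2-1)^2=2/n$. Hence $\sqrt{D(h)}\le1-\alpha+4\sqrt{K\log(eM)/n}$, and Theorem 1(ii) applies. ∎

Thus the factors $C_\lambda=\max(1,1/q_\lambda)$ are achieved simultaneously, with residual $O(K\ell/n)$. Conversely, (1) forces
$$C_\lambda\ge\frac{(1-\sqrt{\Delta+\nu})_+^2}{q_\lambda}\qquad\text{for every }\lambda .$$
For least squares on a model of dimension $s\le n/2$, the critical factor $1/q_\lambda$ is $n/(n-s)$. For nearest neighbors we obtain the following.

**Corollary 1.** *Consider the kNN filters with $k_0\le k\le n$, where $k_0\ge2$, for $L$ metrics. There is an absolute constant $c$ such that:*

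(a) *With $C_{k,d}=k/(k-1)$, for all $f$ and $\sigma$,*
$$\mathbb E\|\hat f_{\rm PQA}-f\|_n^2\le\min_{k,d}\frac k{k-1}\,r_{k,d}+c\,(1+H)\,\frac{\sigma^2\log(nL)}n .$$

(b) *On every design, (1) implies $C_{k,d}\ge\frac k{k-1}\big(1-\sqrt{\Delta+C_{\rm mean}/n}\big)_+^2$ for all $k,d$.*

(c) *If all factors equal a fixed $C\ge1$, $k_0$ is fixed, and $(1+H)\log(nL)/n\to0$, then*
$$\Delta^*(C)\longrightarrow\Big(1-\sqrt{C(1-1/k_0)}\Big)_+^2 .$$

*Proof.* By Proposition 1 it suffices to show that $K\le32(1+H)$. For $\mathsf A=\mathsf A_{k,d}$, the entries of $\mathsf A\mathsf A^\top$ lie in $[0,1/k]$ and the degrees sum to $nk$. Therefore
$$\operatorname{Tr}[(\mathsf A\mathsf A^\top)^2]\le\frac1k\sum_{i,i'}(\mathsf A\mathsf A^\top)_{ii'}=\frac1{k^3}\sum_j\deg_{k,d}(j)^2\le nH.$$
The triangle inequality for the Schatten $4$-norm gives $\operatorname{Tr}[(\mathsf R^\top\mathsf R)^2]\le8n(1+H)$. Finally $q_\lambda\ge1/2$. ∎

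*Remark 2.* The value $k=1$ has to be excluded. That filter is the identity, so by (2) any finite factor for it forces $\hat f(Y)=Y$ almost surely.

*Remark 3.* Suppose $H$ is bounded and $L$ is polynomial in $n$. Since $1-\sqrt{1-1/k_0}$ lies between $1/(2k_0)$ and $1/k_0$, Proposition 1 shows that constant one with residual $O((\log n)/n)$ is possible if and only if $k_0$ is at least of order $\sqrt{n/\log n}$.

*Remark 4.* The obstruction already appears at moderate signal-to-noise ratios. Suppose that $\hat f$ has risk at most $\delta$ when $f=0$ and $\sigma=1$. Take $\sigma^2=1/(1+s)$ and draw $f\sim\mathcal N(0,s\sigma^2\mathsf I)$. Then $Y\sim\mathcal N(0,\mathsf I)$, so the average risk of $\hat f$ is at least $(\sigma\sqrt s-\sqrt\delta)_+^2$. The average risk of a kNN filter is $\sigma^2\{s(1-1/k)+1/k\}$. As $\delta\to0$, the ratio of these two expressions tends to $k/(k-1+1/s)$, which exceeds one whenever $s>1$.

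Corollary 1(a) requires equal variances, and its residual need not vanish when there are very large hubs. Squaring the factor removes both restrictions.

**Theorem 2.** *Consider $M$ kNN filters with $k\ge2$ for arbitrary metrics, and let $Z$ be as in Step 2 of Figure 1. If $\xi\sim\mathcal N(0,\Sigma)$ for any diagonal $\Sigma$, then for all $f$,*
$$\mathbb E\|Y-Z-f\|_n^2\le\min_{k,d}\Big(\frac k{k-1}\Big)^2\,\mathbb E\|\mathsf A_{k,d}Y-f\|_n^2+\frac{16\,|||\Sigma|||\log M}n .$$

The estimator $Y-Z$ is the $Q$-aggregate of the leave-one-out filters. Even for equal variances, the general bound [4, Theorem 2.1] would multiply the residual by a squared spectral norm, which can be of order $n$ here. Lemma 1 below avoids this by using the spectral radius.

## 4 Two examples

We show that either hubs or unequal variances alone make the square in Theorem 2 necessary. Fix $k\ge2$, put $t=1-1/k$, and fix $1\le C<t^{-2}$. In both examples the family contains the Euclidean kNN filter with factor $C$, and the sample mean with factor $C_{\rm mean}=o(n)$.

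**Proposition 2.**

(a) *There are designs of $n$ points in $\mathbb R^n$ for which $\liminf_{n\to\infty}\Delta^*>0$.*

(b) *If $k+1$ divides $n$, there is a design on the real line with the following property. Suppose that an estimator satisfies (1) for all positive definite diagonal covariances $\Sigma$, with risks computed under $\Sigma$ and with $|||\Sigma|||$ in place of $\sigma^2$. Then*
$$\Delta\ge\frac{(1-t\sqrt C)^2}{k+1}-\frac{C_{\rm mean}}n.$$

*Proof.* (a) Let $x_i$ be $i$ times the $i$th basis vector, so that $d(x_i,x_j)^2=i^2+j^2$ for $i\neq j$. For $i\ge k$, the neighbors of $x_i$ are $x_i,x_1,\dots,x_{k-1}$. Hence $(\mathsf Rg)_i=tg_i-U$, where $U=(g_1+\dots+g_{k-1})/k$.

Realize all the vectors $g$ on one infinite i.i.d. sequence. Almost surely, $\|g\|_n\to1$ and $\|\mathsf Rg\|_n^2\to t^2+U^2$. Theorem 1(i) and Fatou's lemma give
$$\liminf_n\Delta^*\ge\mathbb E\Big(1-\sqrt{C(t^2+U^2)}\Big)_+^2 .$$
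This is positive because $Ct^2<1$ and $U$ has a positive density near zero.

(b) Use $n/(k+1)$ groups. Group $j$ consists of the $k$ points $10j+i/k$, $0\le i<k$, and the isolated point $10j+3$. An isolated point is a neighbor only of itself. So $\mathsf Ry=ty$ for every $y$ supported on the isolated points.

The hypothesis includes all $\Sigma=\sigma^2\mathsf I$, so (2) holds. Take $f=0$, variance $1$ at the isolated points, and variance $s\in(0,1)$ elsewhere. The sample mean has risk at most $1/n$, whence
$$\Delta+C_{\rm mean}/n\ge\mathbb E\|\hat f(\xi)\|_n^2\ge\mathbb E\big(\|\xi\|_n-\sqrt C\|\mathsf R\xi\|_n\big)_+^2 .$$
As $s\to0$, the right side tends to $(1-t\sqrt C)^2/(k+1)$ by dominated convergence. ∎

| | $k_0=2$ | $k_0=3$ | $k_0=5$ | $k_0=10$ |
|---|---|---|---|---|
| Equal variances, any design in fixed dimension | $2$ | $3/2$ | $5/4$ | $10/9$ |
| Equal variances, worst metric space | $4$ | $9/4$ | $25/16$ | $100/81$ |
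| Unequal variances, worst design on the line | $4$ | $9/4$ | $25/16$ | $100/81$ |

**Table 1.** The smallest leading constant compatible with a vanishing residual, for the filters $k_0\le k\le n$ with unknown noise level and $\log L=o(n)$. With a known common variance, [9] achieves constant one.

## 5 Conclusion and outlook

The information on the noise used in [9] cannot be dispensed with. Without it, the best leading constant for nearest neighbor filters with $k\ge2$ is $2$ in fixed dimension and $4$ in general. For smoothers satisfying [A] with bounded spectral norms and small $\nu$, formula (3) describes the whole trade-off between leading factors and residual.

Two questions are left open. The lower bound in (3) is informative when the family contains a smoother of small variance, and we have not determined $\Delta^*$ when $\nu$ is large. Also, (3) is accurate to order $\phi^2\log(nM)/n$, so it does not identify the exact order of $\Delta^*$ at the critical factors.

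## A Proofs of Theorems 1 and 2

### Gaussian inequalities

We use three standard facts.

- **(G1)** For a symmetric convex set $S$ and any $h$, $\mathbb P(g+h\in S)\le\mathbb P(g\in S)$; see [1].
- **(G2)** For a nonzero positive semidefinite $\mathsf P$ and $x>0$, $\mathbb P\big(g^\top\mathsf Pg\le\operatorname{Tr}\mathsf P-2\sqrt{x\operatorname{Tr}(\mathsf P^2)}\big)\le e^{-x}$; see [12, Lemma 1].
- **(G3)** Every Gaussian vector $X$, centered or not, satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. This follows from the scalar case and the Cauchy–Schwarz inequality.

The next lemma involves only the eigenvalues of the matrix, which is why it tolerates hubs.

**Lemma 1.** *Let $\mathsf G$ be a real $n\times n$ matrix with trace zero and spectral radius at most $1/2$. For every $h\in\mathbb R^n$,*
$$\mathbb E\exp\big(\langle g,\mathsf Gg+h\rangle-2\|\mathsf Gg+h\|^2\big)\le1 .$$

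*Proof.* The expectation equals
$$(2\pi)^{-n/2}\int\exp\Big(-\tfrac12\|x-\mathsf Gx-h\|^2-\tfrac32\|\mathsf Gx+h\|^2\Big)dx .$$
The exponent is a nonpositive quadratic function with Hessian $-\Gamma$, where $\Gamma=(\mathsf I-\mathsf G)^\top(\mathsf I-\mathsf G)+3\mathsf G^\top\mathsf G$ is positive definite. So the expectation is at most $(\det\Gamma)^{-1/2}$.

Take a Schur decomposition $\mathsf G=\mathsf U\mathsf T\mathsf U^*$, with $\mathsf T$ upper triangular with diagonal $z_1,\dots,z_n$. Then $\det\Gamma=\det(\mathsf W^*\mathsf W)$, where $\mathsf W$ is the $2n\times n$ matrix obtained by stacking $\mathsf I-\mathsf T$ and $\sqrt3\,\mathsf T$. By the Cauchy–Binet formula, this is the sum of the squared moduli of the $n\times n$ minors of $\mathsf W$.

Keep only the minors that use, for each $i$, the $i$th row of exactly one block. They are triangular after reordering the rows. Hence
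$$\det\Gamma\ge\prod_i\big(|1-z_i|^2+3|z_i|^2\big)\ge\prod_i(1+s_i+s_i^2),\qquad s_i=-2\operatorname{Re}z_i\in[-1,1].$$
Since $1+s+s^2\ge e^s$ on $[-1,1]$ and $\sum_is_i=0$, we get $\det\Gamma\ge1$. ∎

From now on put $\varepsilon=14\ell/n$, and note that $\varepsilon\ge1/n$.

**Lemma 2.** *Assume [A], $\sigma=1$ and $\varepsilon\le1/6$. For each $f$ there is an event $\Omega_f$ of probability at least $1-3/n^2$ on which $\|\xi\|^2\ge n/2$ and*
$$\langle\xi,v\rangle\le\tau\|v\|^2+\frac\varepsilon\tau\|\xi\|^2\tag{4}$$
*for all $\tau\in[\varepsilon,1/6]$ and all $v$ of the form $\pm(Z_\lambda-\xi)$ or $Z_\lambda-Z_\mu$.*

*Proof.* Let
$$\mathsf B_\lambda=\mathsf I-\mathsf R_\lambda/t_\lambda=\big(\mathsf A_\lambda-(1-t_\lambda)\mathsf I\big)/t_\lambda.$$
This matrix has trace zero. For the norm in [A], its operator norm is at most $(1+|1-t_\lambda|)/t_\lambda\le3$.

We have $Z_\lambda-\xi=f-\mathsf B_\lambda Y$ and $Z_\lambda-Z_\mu=(\mathsf B_\mu-\mathsf B_\lambda)Y$. So each $v$ equals $\mathsf P\xi+h$, where $h$ is deterministic and $\mathsf P$ has trace zero and spectral radius at most $6$. Apart from the trivial case $\lambda=\mu$, there are at most $2M^2$ such vectors.

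For an integer $6\le j\le n$, apply Lemma 1 to $\mathsf P/(2j)$ and $h/(2j)$. Markov's inequality yields
$$\mathbb P\big(\langle\xi,v\rangle>\|v\|^2/j+6j\ell\big)\le e^{-3\ell}=(nM)^{-3}.$$
The union of these events over $v$ and $j$ has probability at most $2/n^2$. By (G2) and $n\ge84\ell$, we also have $\mathbb P(\|\xi\|^2<n/2)\le e^{-n/16}\le n^{-2}$.

Let $\Omega_f$ be the event that none of these occurs. Given $\tau\in[\varepsilon,1/6]$, take $j=\lceil1/\tau\rceil\in[6,n]$. Then $1/j\le\tau$ and $6j\ell\le7\ell/\tau\le\varepsilon\|\xi\|^2/\tau$, which gives (4). ∎

### An auxiliary result

We first recall the basic inequality of $Q$-aggregation. The criterion in Step 2 is a strictly convex function of $\sum_\mu\theta_\mu Z_\mu$ plus a linear function of $\theta$, so $Z$ is unique. The derivative of the criterion at $\hat\theta$ towards the vertex $\lambda$ is nonnegative:
$$2\langle Z,Z_\lambda-Z\rangle+\|Z_\lambda\|^2-\sum_\mu\hat\theta_\mu\|Z_\mu\|^2\ge0.$$
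Expanding the squares shows that this is the same as
$$\sum_\mu\hat\theta_\mu\|Z_\lambda-Z_\mu\|^2\le2\big(\|Z_\lambda\|^2-\|Z\|^2\big).\tag{5}$$

Write $E_\lambda=\|\mathsf A_\lambda Y-f\|^2=\|t_\lambda Z_\lambda-\xi\|^2$. The loss of the estimator $Y-u$ is $\|u-\xi\|^2$. From (5) and $t_\lambda\ge1/2$,
$$\|u\|\le\|Z\|\le\|Z_\lambda\|\le2\big(\sqrt{E_\lambda}+\|\xi\|\big),\qquad\text{so}\qquad\|u-\xi\|^2\le13\big(E_\lambda+\|\xi\|^2\big).\tag{6}$$

The following deterministic lemma is the core of the upper bound. In its main case, we first show that the direction of $Z$ is nearly as well aligned with the noise as that of $Z_\lambda$, and then treat the length of $u$ separately.

**Lemma 3.** *Assume [A], $\varepsilon\le1/6$, $\xi\ne0$, and that (4) holds for all the stated $\tau$ and $v$. Then for every $\lambda$,*
$$\|u-\xi\|^2\le C_\lambda E_\lambda+\big(\|\xi\|-\sqrt n\,b(Y)\big)_+^2+13000\,\varepsilon\big(E_\lambda+\|\xi\|^2\big).$$

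*Proof.* By homogeneity, assume $\|\xi\|=1$. Drop the index from $C_\lambda,E_\lambda,t_\lambda$, and set
$$z=\|Z_\lambda\|,\quad w=\|Z\|,\quad y=\max(1,z),\quad p=\langle\xi,Z_\lambda\rangle,\quad a=tz,\quad \beta=\sqrt n\,b(Y).$$
Let $\rho=\|u\|=\min(\beta,w)$. Then
$$E=a^2-2tp+1,\qquad w\le z,\qquad\rho\le\min(z,\sqrt C\,a).$$
Apply (4) to $\pm(Z_\lambda-\xi)$, whose squared norm is at most $4y^2$. Also average (4) for $Z_\lambda-Z_\mu$ with weights $\hat\theta_\mu$, and use (5). For all $\tau\in[\varepsilon,1/6]$ we obtain
$$|p-1|\le4\tau y^2+\varepsilon/\tau,\tag{7}$$
$$p-\langle\xi,Z\rangle\le2\tau(z^2-w^2)+\varepsilon/\tau.\tag{8}$$
By (6), $y^2\le8(1+E)$. It therefore suffices to prove
$$\|u-\xi\|^2\le CE+(1-\beta)_+^2+1612\,\varepsilon y^2.\tag{9}$$

*Case 1: $\varepsilon y^2>1/144$.* Taking $\tau=\varepsilon$ in (7) and (8) gives
$$-4\varepsilon y^2\le p\le2+4\varepsilon y^2,\qquad\langle\xi,Z\rangle\ge-1-6\varepsilon y^2.$$
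Since $u$ is $Z$ multiplied by a number in $[0,1]$, we get $-2\langle\xi,u\rangle\le2+12\varepsilon y^2$.

Let $C'=\min(C,t^{-2})$. Then $\rho^2\le C'a^2$ and $C't\le2$, so
$$\rho^2\le C'(E+2tp-1)\le CE+8+16\varepsilon y^2.$$
Hence $\|u-\xi\|^2=\rho^2-2\langle\xi,u\rangle+1\le CE+11+28\varepsilon y^2$. This implies (9), because $11<1584\,\varepsilon y^2$.

*Case 2: $\varepsilon y^2\le1/144$.* Both $\sqrt\varepsilon/(2y)$ and $1/(6y^2)$ lie in $[\varepsilon,1/6]$. Taking $\tau=\sqrt\varepsilon/(2y)$ in (7) and (8) gives
$$|p-1|\le4y\sqrt\varepsilon\le\tfrac13,\qquad w\ge\langle\xi,Z\rangle\ge1-7y\sqrt\varepsilon>0.\tag{10}$$
In particular, $(1-\rho)_+^2\le(1-\beta)_+^2+49\varepsilon y^2$.

We compare $u=\rho Z/w$ with $u'=\rho Z_\lambda/z$, which has the same length. Taking $\tau=1/(6y^2)$ in (8), and using $z+w\le2z$, $y\ge z$ and $p\ge2/3$, we find
$$p-\langle\xi,Z\rangle\le\frac{z^2-w^2}{3y^2}+6\varepsilon y^2\le p\,\frac{z-w}z+6\varepsilon y^2.$$
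Therefore
$$\|u-\xi\|^2-\|u'-\xi\|^2=\frac{2\rho}w\Big(p-\langle\xi,Z\rangle-p\,\frac{z-w}z\Big)\le12\varepsilon y^2.$$

We claim that
$$\|u'-\xi\|^2\le CE+(1-\rho)_+^2+(p-1)^2.\tag{11}$$
Together with (10) and the preceding bounds, this gives (9), with $12+49+16=77$ in place of $1612$.

To prove (11), let $\omega=p/z\in(0,1]$ and $F(s)=s^2-2\omega s+1$. Then $\|u'-\xi\|^2=F(\rho)$ and $E=F(a)$. There are four possibilities.

- Suppose $\rho\le1$. Write $F(s)=(1-s)^2+2s(1-\omega)$. Since $\rho\le\sqrt Ca\le Ca$, we get $F(\rho)\le(1-\rho)^2+CF(a)$.
- Suppose $1<\rho\le a$. Then $F(\rho)\le F(a)$, since $F$ increases on $[1,\infty)$.
- Suppose $\rho>a$ and $\rho\omega\le1$. Write $F(s)/s^2=(1/s-\omega)^2+1-\omega^2$. Since $\omega\le1/\rho<1/a$, we get $F(\rho)\le(\rho/a)^2F(a)\le CF(a)$.
- Suppose $\rho\omega>1$. Write $F(s)=(s\omega-1)^2+s^2(1-\omega^2)$. Since $0<\rho\omega-1\le z\omega-1=p-1$, we get $F(\rho)\le(p-1)^2+CF(a)$.

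This proves (11) and the lemma. ∎

### Proof of Theorem 1

*Part (i).* The risk of $\hat f$ is finite, so $\hat f$ is locally integrable and almost every $y$ is a Lebesgue point of it. Fix such a point. For every $T>0$,
$$\mathbb E\big[\|\hat f(y+\sigma g)-\hat f(y)\|\,\mathbf 1_{\|g\|\le T}\big]$$
is at most a constant, depending on $n$ and $T$, times the average of $\|\hat f-\hat f(y)\|$ over the ball of radius $\sigma T$ around $y$. Hence $\hat f(y+\sigma g)\to\hat f(y)$ in probability as $\sigma\to0$.

Apply (1) with $f=y$. Fatou's lemma gives
$$\|\hat f(y)-y\|_n^2\le\liminf_{\sigma\to0}\mathbb E\|\hat f(y+\sigma g)-y\|_n^2\le\min_\lambda C_\lambda\|\mathsf R_\lambda y\|_n^2,$$
which is (2). It follows that $\|\hat f(g)\|_n\ge(\|g\|_n-b(g))_+$ almost surely. Now (1) with $f=0$ and $\sigma=1$ gives $D(0)\le\nu+\Delta$.

*Part (ii).* The estimator is scale equivariant, so assume $\sigma=1$. Fix $\lambda$. We show that
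$$\mathbb E\|u-\xi\|_n^2\le C_\lambda r_\lambda+D(f)+\kappa(r_\lambda+1).\tag{12}$$
If $\varepsilon>1/6$, then $\kappa\ge13$, and (12) follows from (6).

Otherwise, apply Lemma 3 on $\Omega_f$. The quantity $E_\lambda+\|\xi\|^2$ is the squared norm of a Gaussian vector. So (6), the Cauchy–Schwarz inequality and (G3) give
$$\mathbb E\big[\|u-\xi\|_n^2\mathbf 1_{\Omega_f^c}\big]\le13\sqrt3\,(r_\lambda+1)\sqrt{3/n^2}=\frac{39}n(r_\lambda+1).$$
Since $13000\,\varepsilon+39/n\le c_0\ell/n=\kappa$, we obtain (12).

Finally, $\hat f_{\rm PQA}-f=\{(\xi-u)+\kappa\xi\}/(1+\kappa)$. By convexity, (12) and $C_\lambda\ge1$,
$$\mathbb E\|\hat f_{\rm PQA}-f\|_n^2\le\frac{(C_\lambda+\kappa)r_\lambda+D(f)+2\kappa}{1+\kappa}\le C_\lambda r_\lambda+D(f)+2\kappa .$$

*Part (iii).* If $\varepsilon>1/24$, then $D(h)\le1<336\,\ell/n$. So assume $\varepsilon\le1/24$, and apply Lemma 2 with $f=0$ and $\xi=g$. On $\Omega_0$, inequality (4) with $\tau=1/6$ gives
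$$\|Z_\lambda\|^2=\|g\|^2+2\langle g,Z_\lambda-g\rangle+\|Z_\lambda-g\|^2\ge(1-12\varepsilon)\|g\|^2\ge\|g\|^2/2.$$
Thus $\|\mathsf R_\lambda g\|^2=t_\lambda^2\|Z_\lambda\|^2\ge\|g\|^2/8>0$ for all $\lambda$.

Let $\zeta_\lambda=\langle\mathsf R_\lambda g,\mathsf R_\lambda h\rangle/\|\mathsf R_\lambda h\|$, with $\zeta_\lambda=0$ if $\mathsf R_\lambda h=0$. Completing the square shows that $\|\mathsf R_\lambda(h+g)\|^2\ge\|\mathsf R_\lambda g\|^2-\zeta_\lambda^2$. On $\Omega_0$, the ratio
$$s_\lambda=\min\big\{1,\ \|\mathsf R_\lambda(h+g)\|/\|\mathsf R_\lambda g\|\big\}$$
therefore satisfies $1-s_\lambda\le1-s_\lambda^2\le8\zeta_\lambda^2/\|g\|^2$.

The function $\psi_\lambda(x)=(\|g\|-\sqrt{C_\lambda}\,x)_+^2$ is convex and nonincreasing, and $\psi_\lambda(0)=\|g\|^2$. Hence, on $\Omega_0$,
$$\psi_\lambda\big(\|\mathsf R_\lambda(h+g)\|\big)\le s_\lambda\psi_\lambda\big(\|\mathsf R_\lambda g\|\big)+(1-s_\lambda)\|g\|^2\le\psi_\lambda\big(\|\mathsf R_\lambda g\|\big)+8\zeta_\lambda^2.$$
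Take the maximum over $\lambda$ and then expectations. By (G3), the complement of $\Omega_0$ contributes at most $\mathbb E[\|g\|^2\mathbf 1_{\Omega_0^c}]\le3$. So
$$nD(h)\le nD(0)+8\,\mathbb E\max_\lambda\zeta_\lambda^2+3.$$

Each $\zeta_\lambda$ is a centered Gaussian variable with variance at most $|||\mathsf R_\lambda|||^2\le4\phi^2$. Thus $\mathbb E\exp(\zeta_\lambda^2/(16\phi^2))\le\sqrt2$, and Jensen's inequality gives
$$\mathbb E\max_\lambda\zeta_\lambda^2\le16\phi^2\log(\sqrt2M)\le16\phi^2\ell.$$
Since $128\phi^2\ell+3\le336\phi^2\ell$, part (iii) follows. Parts (i)–(iii) together give (3). ∎

### Proof of Theorem 2

By scaling, assume that all variances are at most $1$; it then suffices to obtain the residual $16(\log M)/n$. Write $\xi=\Sigma^{1/2}g$. For a kNN filter,
$$\mathsf B_\lambda=\frac{\mathsf A_\lambda-\mathsf I/k}{1-1/k}$$
is a stochastic matrix with zero diagonal.

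Fix $\lambda$ and put $v_\mu=Z_\lambda-Z_\mu=(\mathsf B_\mu-\mathsf B_\lambda)Y$. By (5),
$$\|Z-\xi\|^2-\|Z_\lambda-\xi\|^2=\|Z\|^2-\|Z_\lambda\|^2+2\langle\xi,Z_\lambda-Z\rangle\le\max_\mu X_\mu,$$
where $X_\mu=2\langle\xi,v_\mu\rangle-\frac12\|v_\mu\|^2$.

The matrix $\mathsf G=\frac18\Sigma^{1/2}(\mathsf B_\mu-\mathsf B_\lambda)\Sigma^{1/2}$ has zero diagonal. Its absolute row sums, and hence its spectral radius, are at most $1/4$. Apply Lemma 1 with $h=\frac18\Sigma^{1/2}(\mathsf B_\mu-\mathsf B_\lambda)f$, so that $\mathsf Gg+h=\Sigma^{1/2}v_\mu/8$. Since $\|\Sigma^{1/2}v_\mu\|\le\|v_\mu\|$, we get $\mathbb Ee^{X_\mu/16}\le1$. Jensen's inequality then gives $\mathbb E\max_\mu X_\mu\le16\log M$.

Finally, $0\le\mathsf B_\lambda\le\mathsf A_\lambda/t_\lambda$ entrywise and $\Sigma$ is diagonal. Therefore
$$\mathbb E\|Z_\lambda-\xi\|^2=\frac{\|\mathsf R_\lambda f\|^2}{t_\lambda^2}+\operatorname{Tr}(\mathsf B_\lambda\Sigma\mathsf B_\lambda^\top)\le\frac{\mathbb E\|\mathsf A_\lambda Y-f\|^2}{t_\lambda^2}.$$
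Since $Y-Z-f=\xi-Z$ and $1/t_\lambda=k/(k-1)$, the theorem follows. ∎
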